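\documentclass[10pt,hidelinks]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,enumitem,geometry,hyperref}
\usepackage[noend]{algpseudocode}

\newcommand{\myparagraph}[1]{\smallskip\noindent\textbf{\textit{#1.}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\syn}{\operatorname{syn}}
\newcommand{\nxt}{\operatorname{next}}
\newcommand{\prv}{\operatorname{prev}}
\newcommand{\Bor}{Bor\r{u}vka}

\begin{document}

\title{A Randomized Connectivity Algorithm with\\ Subpolynomial Computation Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Self-adjusting computation makes a static algorithm dynamic, at a cost per update that is governed by the computation distance between the old and the new execution. It is therefore useful only for problems that have a stable algorithm, one for which this distance is small. Connectivity in forests has had such an algorithm since 2004. To our knowledge, none was known for general graphs.

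We give a Monte Carlo spanning forest algorithm for arbitrary graphs with $n$ vertices and $m\le n^{O(1)}$ edges. With high probability it takes $\Ot(n+m)$ work and polylogarithmic span, and any $b$ edge changes chosen independently of its random seed induce a computation distance of $b\cdot 2^{O(\sqrt{\log n})}$. Generic change propagation thus turns it into a parallel batch-dynamic algorithm, with no amortization.

As a consequence we obtain a strongly history-independent data structure for fully dynamic connectivity. Given a bound on the number of edges, and against an oblivious adversary, it performs an update in $2^{O(\sqrt{\log n})}$ time and answers a query correctly in $O(\log n)$ time, with high probability. We know of no earlier such structure in which both operations take $n^{o(1)}$ time.
\end{abstract}

\section{Introduction}

In self-adjusting computation, the programmer writes a static algorithm and a runtime system records its dependencies. After the input is edited, a \emph{change propagation} algorithm reruns the parts of the computation that read a changed value. Anderson, Blelloch, Baweja, and Acar~\cite{psac} showed how to do this for nested-parallel programs that write each tracked location once. For a program of polylogarithmic span, the work of their update exceeds the \emph{computation distance} between the two executions by at most a polylogarithmic factor.

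Given their theorem, the reach of the method is a question about static algorithms: which problems have a \emph{stable} algorithm, one whose computation distance is small whenever the input changes little? The standard examples on graphs are list contraction and tree contraction~\cite{dynamizing,batchtrees}, which solve dynamic connectivity in forests. Their stability rests on the fact that the region influenced by an update has a frontier of constant size. General graphs lack this property. In a round of graph contraction, each cluster that differs between two executions may merge with a different neighbor and so make further clusters differ. A constant factor per round becomes a polynomial after $\log n$ rounds. Hand-designed dynamic algorithms escape this growth by keeping old decisions for as long as possible. A static algorithm cannot do so, because its execution is a function of the current input and the seed.

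We show that connectivity in general graphs has a stable algorithm nonetheless. The input is a multigraph on $n$ vertices, stored in an array of $m$ \emph{slots}, each of which is empty or holds one edge. An insertion or a deletion changes one slot.

\begin{theorem}[Stability]\label{thm:main}
Let $c\ge1$ be a constant and let $m\le n^{O(1)}$. There is a program in the framework of~\cite{psac} that uses a pre-generated random seed, outputs one bit per slot, and has the following property. Let $I$ and $I'$ be any two inputs that differ in $b$ slots and are chosen independently of the seed. With probability at least $1-n^{-c}$,
\begin{enumerate}[leftmargin=*]
\item on each input the program outputs a spanning forest, in $\Ot(n+m)$ work and $\log^{O(1)}n$ span, and
\item the computation distance between the two executions is at most $b\cdot 2^{4\sqrt{\log n}}\log^{O(1)}n$.
\end{enumerate}
\end{theorem}

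\noindent A spanning forest here has one tree for each connected component. Nothing is assumed about the degrees or the structure of the graph, and the changed edges need not be random. We output a forest rather than component labels, since a single new edge can force $n/2$ labels to change. The label of any given vertex can be read from the execution in $O(\log n)$ time.

A data structure is \emph{strongly history independent} if snapshots of its memory reveal nothing beyond its logical contents at the times of the snapshots~\cite{naorteague}. This holds whenever the memory is a function of the contents and an initial seed~\cite{hartline}.

\begin{theorem}[History independence]\label{thm:hi}
Fix $n$ and $m\le n^2$. There is a randomized data structure for simple graphs with $n$ vertices and at most $m$ edges, under edge insertions and deletions, whose memory between operations is determined by the seed and the current edge set. It occupies $(n+m)\,2^{O(\sqrt{\log n})}$ words. In any sequence of operations chosen independently of the seed, each update takes $2^{O(\sqrt{\log n})}$ time w.h.p., and each connectivity query takes $O(\log n)$ time and is answered correctly w.h.p.\footnote{\emph{With high probability (w.h.p.)} means with probability at least $1-n^{-c}$, for any constant $c$ fixed in advance.}
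\end{theorem}

\noindent These bounds are not polylogarithmic, so they do not match the best algorithms that are free to depend on their history. Our contributions, all for updates that are independent of the seed, are:
\begin{itemize}[leftmargin=10pt]
\item A static parallel algorithm for connectivity in general graphs with near-linear work and subpolynomial computation distance per changed edge.
\item A strongly history-independent connectivity structure with subpolynomial update and query time.
\item Stable algorithms for counting components, for bipartiteness, and for minimum spanning forests with few distinct weights, and hence for approximate minimum spanning forests.
\end{itemize}

\subsection{Technical Overview}

We start from \Bor's algorithm, in which every tree repeatedly adds an edge that leaves it. A tree cannot afford to inspect its incident edges after a change. It can, however, maintain the sum of linear sketches of those edges, in which the internal edges cancel~\cite{agm,kkm}. What remains is to decide which outgoing edge to take.

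There are two natural rules, and each has a flaw. If every round uses fresh randomness, a small sketch yields a random outgoing edge, but nothing stops the differences between two executions from multiplying. If all rounds use one fixed order on the edges, the result is the minimum spanning forest (MSF), in which one edge change causes at most one swap. Differences that arise along the way are then repaired by the end. But now the trees depend on the order, even if it is random. A tree may have a great many outgoing edges that are almost as light as the lightest one, and a small sketch cannot separate them.

We keep a random order for about $\sqrt{\log n}$ rounds, which we call a \emph{phase}, and then draw a new one. To make a phase end in an exact MSF, we sample a set of \emph{terminals} and stop every tree that contains one. The phase then computes the MSF of the graph in which all terminals are identified. However much two executions diverge inside a phase, the bound on their difference at the end of it has only doubled. The terminals thin out by a factor $k\approx2^{\sqrt{\log n}}$ per phase, so there are about $\sqrt{\log n}$ doublings.

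The terminals also limit the dependence of the trees on the order. A component that Kruskal's algorithm builds during the phase, and that has no terminal, consists of only $\Ot(k)$ old trees. We draw two conclusions from this. First, the phase ends after $O(\log k)$ rounds, so the temporary growth of the difference is $k^{O(1)}$. Second, the order can be divided in advance into $\Ot(k)$ intervals so that, for every tree that is still growing, the first interval with an outgoing edge has only $O(\log n)$ of them. One sparse-recovery sketch per interval then finds the exact minimum. The growing trees themselves may contain far more than $k$ old trees, so both conclusions need an argument that relates \Bor's trees to Kruskal's components.

\subsection{Related Work}

\myparagraph{Stable algorithms}
Acar et al.~\cite{dynamizing} analyzed the stability of tree contraction and observed that change propagation leads to history-independent data structures. Our proof of Theorem~\ref{thm:hi} follows that observation. The parallel batch version of their result is in~\cite{batchtrees}. These results, which concern forests, are the closest predecessors of ours. The small sensitivity of the MSF itself is classical (see~\cite{varma} for a study of output sensitivity), but it does not bound the change in the computation that finds the MSF.

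\myparagraph{Dynamic connectivity}
Polylogarithmic update time is known in the amortized sense~\cite{hk,hdt}, also for parallel batches~\cite{batchconn}, and with randomization in the worst case~\cite{kkm,mp,mpy}. The most recent of these algorithms, by Meierhans, Probst Gutenberg, and Yeh~\cite{mpy}, also maintains the exact MSF and tolerates an adaptive adversary. All of them store information about past updates, in the form of edge levels, retained tree edges, or periodically rebuilt layers. The sketch of Ahn, Guha, and McGregor~\cite{agm} is a function of the current graph and the seed, and it has polylogarithmic update time, but a query runs \Bor's algorithm on all $n$ vertices.

\myparagraph{Ideas used from elsewhere}
Cancelling internal edges in a sum of sketches is due to~\cite{agm,kkm}, and Nanongkai and Saranurak~\cite{ns} used sparse recovery to list the edges of a small cut. Phases that shrink the graph by $2^{\sqrt{\log n}}$ and look only at the lightest edges appear in the parallel MSF algorithm of Johnson and Metaxas~\cite{jm}, where they serve to reduce the depth. An MSF with identified terminals is a finite version of the wired minimal spanning forest~\cite{lps}. Lemma~\ref{lem:path} is a form of the strong contractibility used by Chazelle~\cite{chazelle}. The primitives of Section~\ref{sec:impl} adapt Euler tours~\cite{tv}, randomized contraction~\cite{mr,dynamizing}, and combining on a butterfly~\cite{ranade}. We prove the bounds that we need for them.

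\subsection{Model of Computation}

We use the work-span model with binary forking and words of $\Theta(\log n)$ bits. Logarithms are to base two, $\Ot$ hides factors of $\log^{O(1)}n$, and $n$ is assumed to exceed a suitable constant. The seed is a read-only table of $\Ot(n+m)$ words that is shared by all executions. Drawing it takes $(n+m)\,2^{O(\sqrt{\log n})}$ time and is not counted in the work of the program.

Graphs may have parallel edges but no loops. For a vertex set $A$, the \emph{boundary} $\partial A$ is the set of edges with exactly one endpoint in $A$. A forest is a set of edges. Its trees, which include the isolated vertices, partition the vertex set $V$, and we identify a tree with its vertices.

\section{Framework}\label{sec:framework}

A program in the framework of~\cite{psac} keeps its input and its shared values in write-once \emph{modifiables}, which we call \emph{cells}. A read of a cell passes the value to a reader function. When two executions are compared, a read is \emph{affected} if it occurs at the same place in both traces, sees different values, and is not nested in another such read. The computation distance $\delta$ is the total work of the reader functions of the affected reads, in both executions.

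\begin{theorem}[{\cite[Theorem 1.1]{psac}}]\label{thm:psac}
Suppose that two executions have computation distance $\delta$, have $R$ affected reads, and have span at most $S$ and trace height at most $h\le S$. Then change propagation transforms the first into the second in $O(\delta+Rh)$ expected work and $O(Sh)$ span w.h.p.
\end{theorem}

\myparagraph{Layered programs}
Our program has a restricted shape. It is a fixed sequence of \emph{steps}, and each step is a parallel loop over a fixed set of \emph{tasks}. A task reads $O(\log n)$ cells that belong to the input or to earlier steps, computes on local variables, possibly in parallel, and writes one cell that is assigned to it in advance. Each read may depend on the earlier ones, and the rest of the task is nested in its reader function. All cells are allocated statically.

A cell holds a list of words. We charge a task for the full length of every list that it reads or writes. This also covers the test that change propagation makes to see whether a written value is new, which takes linear work and logarithmic span.

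\begin{definition}[Disturbed tasks]
Given two executions with the same seed, a task is \emph{disturbed} if, in the first execution, it reads a cell whose value is different in the second.
\end{definition}

\noindent An undisturbed task behaves identically in both executions. A disturbed task has exactly one affected read, namely its first read of a differing cell. Thus $R$ is the number of disturbed tasks, and $\delta$ is at most their total work in the two executions.

\section{Spanning Forest Algorithm}\label{sec:algorithm}

We solve a slightly more general problem, which is useful in Section~\ref{sec:applications}. Some slots of the input $G=(V,E)$ may carry a mark, the marked edges form a forest $F_0$, and the output must contain $F_0$. For Theorem~\ref{thm:main}, no slot is marked.

\myparagraph{Parameters}
Take $c$ to be an integer. Let $N=2^\lambda$ be the least power of two with $N\ge\max\{n,8m\}$, and set
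\begin{gather*}
r=\lceil\sqrt{\log n}\,\rceil,\qquad k=2^r,\qquad s=(c+3)\lambda,\qquad K=ks,\\
\rho=\lfloor\log K\rfloor+1,\qquad D=32K\lambda,\qquad g=(\lambda+1)D.
\end{gather*}
Note that $k^r\ge n$, that $K$ and $g$ are $\Ot(k)$, and that $r\rho=O(\log n)$.

\myparagraph{Terminals}
Let $T_0=V$. For $1\le i<r$, the set $T_i$ retains each vertex of $T_{i-1}$ independently with probability $1/k$. Let $T_r=\emptyset$.

\myparagraph{Ranks}
For $1\le t\le g$, let $q_t=2^{\lceil t/D\rceil-1}/N$. This sequence is constant on \emph{blocks} of $D$ consecutive indices and doubles from one block to the next, from $1/N$ up to $1$. For each phase $i$ and slot $e$, toss independent coins with biases $q_1,\dots,q_g$, and let the \emph{rank} $\tau_i(e)$ be the index of the first head. The order $\prec_i$ compares edges by rank and breaks ties by slot number. The terminals and the ranks are stored in the seed.

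\begin{algorithm}
\caption{Stable spanning forest}\label{alg:main}
\begin{algorithmic}[1]
\State $B\gets F_0$
\For{phase $i=1,\dots,r$}
  \For{round $j=1,\dots,\rho$}
    \For{\textbf{each} tree $Y$ of $B$ with $Y\cap T_i=\emptyset$ and $\partial Y\ne\emptyset$, \textbf{in parallel}}
      \State $Y$ picks the $\prec_i$-least edge of $\partial Y$
    \EndFor
    \State add all picked edges to $B$
  \EndFor
\EndFor
\State \textbf{return} $B$
\end{algorithmic}
\end{algorithm}

The procedure is Algorithm~\ref{alg:main}. A tree that picks an edge is called \emph{active}. Section~\ref{sec:analysis} studies the forests that the algorithm produces, and Section~\ref{sec:impl} carries out a round as a layered program.

\section{Analysis}\label{sec:analysis}

\myparagraph{Setting}
We first define what each phase is meant to compute. Given $F_{i-1}$, let $G_i$ be the multigraph obtained from $G$ by contracting $F_{i-1}$ and identifying all vertices of $T_i$. Let $M_i$ be the MSF of $G_i$ under $\prec_i$, and put
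\[
F_i=F_{i-1}\cup M_i .
\]
The set $M_i$ is acyclic in $G_i$, and hence in $G/F_{i-1}$, so $F_i$ is a forest. By the maximality of $M_i$,
\begin{equation}\label{eq:terminal}
\text{every tree of $F_i$ contains a vertex of $T_i$ or has an empty boundary.}
\end{equation}
This also holds for $i=0$. Since $T_r=\emptyset$, the forest $F_r$ is a spanning forest.

Let $B_{i,j}$ be the result of $j$ rounds of phase $i$, started from $B_{i,0}=F_{i-1}$. An active tree is a union of trees of $F_{i-1}$ and avoids $T_i$, so its boundary is a cut of $G_i$. The least edge of a cut belongs to the MSF, and therefore $B_{i,j}\subseteq F_i$. The forests $F_i$ and $B_{i,j}$ are defined for every seed. We will show that w.h.p.\ $B_{i,\rho}=F_i$ for all $i$, in which case they are the forests that Algorithm~\ref{alg:main} computes.

\subsection{The difference between two executions}

Consider two inputs that differ in $b$ slots, and let primes refer to the second. We regard the two contents of a changed slot as different edges, so that $|E\sd E'|\le2b$ and $|F_0\sd F_0'|\le 2b$.

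\begin{lemma}\label{lem:drift}
For every seed and all $1\le i\le r$ and $0\le j\le\rho$,
\[
|F_i\sd F_i'|\le 6kb
\qquad\text{and}\qquad
|B_{i,j}\sd B'_{i,j}|\le 36kK^2b .
\]
\end{lemma}

\begin{proof}
Add auxiliary \emph{links} to $G$: one parallel to each edge of $F_{i-1}$, and a fixed tree on $T_i$. Order the links before all real edges. Then $M_i$ is the set of real edges in the MSF of the enlarged graph. Inserting an edge into a graph either leaves the MSF unchanged, or adds that edge to it and removes at most one other. So inserting or deleting a link changes $M_i$ by at most one edge, and inserting or deleting a real edge changes it by at most two. With $d_i=|F_i\sd F_i'|$, this gives $|M_i\sd M_i'|\le d_{i-1}+4b$, and so
\[
d_i+4b\le 2(d_{i-1}+4b).
\]
Hence $d_i\le 6\cdot2^ib\le6kb$.

Now fix $i$ and let $x_j=|B_{i,j}\sd B'_{i,j}|$. Call a tree of either forest \emph{touched} if it contains an endpoint of an edge of $B_{i,j}\sd B'_{i,j}$ or of $E\sd E'$. An untouched tree is a tree of both forests and has the same boundary in both graphs, so it makes the same pick, if any, in both. Counting over both forests, an edge of $B_{i,j}\sd B'_{i,j}$ touches at most three trees, and an edge of $E\sd E'$ at most four. Each tree picks at most one edge. Thus $x_{j+1}\le4x_j+8b$, and
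\[
x_j+3b\le4^j(x_0+3b)\le 4K^2\cdot 9kb. \qedhere
\]
\end{proof}

\noindent The factor $K^2$ is paid only once. The next phase starts from $F_i$, for which the first bound holds.

\subsection{Good phases}

For the rest of this section fix one input and one phase $i$. We drop the subscript from $\prec_i$ and write $B_j$ for $B_{i,j}$.

The trees of $F_{i-1}$ are called \emph{parts}. A vertex set is \emph{free} if it avoids $T_i$. A \emph{cluster} is a connected component of $F_{i-1}\cup P$, where $P$ is any prefix of $E$ in the order $\prec$. The clusters form a laminar family, so there are at most $2n$ of them. A \emph{$t$-cluster} is a cluster for the prefix that consists of all edges of rank less than $t$.

\begin{definition}[Good phase]
The phase is \emph{good} if both of the following hold.
\begin{enumerate}[label=(\Alph*),leftmargin=*]
\item Every free cluster consists of at most $K$ parts.
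\item For every $t$, and every family of free $t$-clusters that is connected by edges of rank $t$, at most $s$ edges of rank $t$ lie in the boundary of some member of the family.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:good}
The phase is good with probability $1-O(ng\,2^{-s})$.
\end{lemma}

\begin{proof}
The parts depend only on the terminals and ranks of earlier phases.

\emph{Property (A).} If a cluster has more than one part, each of its parts has a nonempty boundary, and by~\eqref{eq:terminal} contains a vertex of $T_{i-1}$. Suppose that $i<r$, and condition on the earlier phases and on $\tau_i$. This fixes the clusters. A cluster with more than $K$ parts is free with probability at most $(1-1/k)^K\le2^{-s}$, so (A) fails with probability at most $2n2^{-s}$. If $i=r$, then (A) can fail only when $|T_{r-1}|>K$. This variable is binomial with mean $n/k^{r-1}\le k$, so the probability is at most $k^K/K!\le(3k/K)^K\le2^{-s}$.

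\emph{Boundaries of free clusters.} Let $\mathcal E_t$ be the event that every free $t$-cluster $A$ satisfies
\begin{equation}\label{eq:small}
q_t\,|\partial A|\le 1/8 .
\end{equation}
In the first block this always holds, because $m/N\le1/8$. Consider a later block, in which $q_t=q$, and condition on the earlier phases. Let $A$ be a union of at most $K$ parts with $q|\partial A|>1/8$. If $A$ is a $t$-cluster for some $t$ in this block, then every edge of $\partial A$ has tossed tails $D$ times in the preceding block. This has probability
\[
(1-q/2)^{D|\partial A|}\le\exp(-D/16)\le N^{-2K}.
\]
There are at most $n^K$ choices of $A$ and $\lambda$ choices of the block. So the probability that (A) holds and some $\mathcal E_t$ fails is at most $\lambda N^{-K}\le\lambda2^{-s}$.

\emph{Property (B).} Fix $t$. Condition on the earlier phases, on $T_i$, and on all coins of this phase with index less than $t$. This determines the $t$-clusters and whether $\mathcal E_t$ holds. Suppose that it does. Each edge between different $t$-clusters now has rank $t$ independently with probability $q_t$.

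Start a breadth-first search at a free $t$-cluster. To process a cluster, reveal the $t$-th coins of those edges in its boundary that have not been examined yet. Whenever an edge of rank $t$ leads to a new free $t$-cluster, enqueue that cluster. Suppose that the search finds more than $s$ edges of rank $t$. Then it finds at least $s$ of them while processing its first $s$ clusters: either it has ended by then, or it has enqueued $s$ clusters besides the initial one. By~\eqref{eq:small}, at most $s/(8q_t)$ coins are revealed in that time. The probability of $s$ heads among them is at most
\[
\binom{\lfloor s/(8q_t)\rfloor}{s}q_t^{\,s}\le\frac{(s/8)^s}{s!}\le 2^{-s}.
\]
If a family violates (B), the search from any of its members finds more than $s$ edges of rank $t$. A union bound over at most $n$ starting clusters and $g$ values of $t$ finishes the proof.
\end{proof}

\subsection{A good phase ends in time}

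\begin{lemma}\label{lem:rounds}
If (A) holds, then $B_\rho=F_i$.
\end{lemma}

\begin{proof}
Let $e\in M_i$, and consider the clusters for the prefix of edges that precede $e$. The endpoints of $e$ lie in two different clusters, and at least one of them is free, since otherwise Kruskal's algorithm on $G_i$ would reject $e$. Call this cluster $A$. It is connected by $F_{i-1}$ together with edges $\prec e$, and $e$ is the least edge of $\partial A$.

We show by induction on $j$ that the following statements hold as long as $e\notin B_j$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item At most $K/2^j$ trees of $B_j$ meet $A$.
\item Each such tree $Y$ is free, and for every $f\in\partial Y$ with $f\preceq e$, the endpoint of $f$ in $Y$ belongs to $A$.
\end{enumerate}
Since $K/2^\rho<1$, statement (i) then forces $e\in B_\rho$.

For $j=0$ the trees that meet $A$ are the parts of $A$, and both statements hold. Assume them for $j$, and suppose that $e\notin B_{j+1}$. Let $Y$ be a tree of $B_j$ that meets $A$. It has a boundary edge $\preceq e$. If $A\not\subseteq Y$, this follows from the connectivity of $A$. If $A\subseteq Y$, then $e\in\partial Y$, because $B_j\cup\{e\}\subseteq F_i$ is a forest. So $Y$ is active, and by (ii) its pick has an endpoint in $A$. The pick is not $e$, so it precedes $e$ and has both endpoints in $A$. Every tree that meets $A$ therefore merges with another such tree, which proves (i).

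For (ii), let $X$ be a tree of $B_j$ that avoids $A$ but lies in a tree of $B_{j+1}$ that meets $A$. There is a sequence $X_0,X_1,\dots,X_p=X$ of distinct trees of $B_j$, of which only $X_0$ meets $A$, such that $X_{a-1}$ and $X_a$ are joined by a picked edge $f_a$. The pick of $X_0$ lies inside $A$, so $f_1$ was picked by $X_1$. A tree picks only one edge, so $f_2$ was picked by $X_2$, and so on. In particular $X$ is free.

Moreover $f_1\succ e$. Otherwise (ii) would give $f_1\in\partial A$, and hence $f_1=e$. Since $f_a$ is the least edge of $\partial X_a$, we have $e\prec f_1\prec\dots\prec f_p$, and all of $\partial X$ comes after $e$. Adding such trees $X$ therefore preserves (ii).
\end{proof}

\subsection{Few edges compete for each pick}

\begin{lemma}\label{lem:path}
Let $Y$ be a free tree of $B_j$, and let $f\preceq f'$ be edges of $\partial Y$. Their endpoints in $Y$ are joined by a path inside $Y$ on which every edge belongs to $F_{i-1}$ or is $\preceq f'$.
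\end{lemma}

\begin{proof}
For $j=0$ the tree $Y$ is a part, and the claim is clear. Let $Y$ be a free tree of $B_{j+1}$ with a nonempty boundary, and suppose that it consists of $p$ trees of $B_j$. All of them were active. They made $p$ picks and are joined by $p-1$ picked edges, so exactly one edge $e^*$ was picked from both sides.

Take any $e_0\in\partial Y$. Let $e_1$ be the pick of the tree of $B_j$ that contains the endpoint of $e_0$ in $Y$, let $e_2$ be the pick of the tree that $e_1$ enters, and so on. Consecutive edges lie in the boundary of a common tree, whose pick is the later of the two. Hence $e_0\succeq e_1\succeq e_2\succeq\cdots$, and the sequence reaches $e^*$. Apply the induction hypothesis to each consecutive pair. It follows that the endpoint of $e_0$ is joined inside $Y$ to both ends of $e^*$, by edges that belong to $F_{i-1}$ or are $\preceq e_0$. Taking $e_0=f$ and $e_0=f'$ proves the claim.
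\end{proof}

\begin{lemma}\label{lem:few}
Suppose that (B) holds. Let $Y$ be an active tree of $B_j$, and let $t$ be the least rank in $\partial Y$. Then $\partial Y$ has at most $s$ edges of rank $t$.
\end{lemma}

\begin{proof}
No edge of $F_{i-1}$ and no edge of rank less than $t$ leaves $Y$. So $Y$ is a union of $t$-clusters, all of them free. Fix one edge of rank $t$ in $\partial Y$, and join it to each of the others by a path from Lemma~\ref{lem:path}. These paths stay in $Y$ and pass from one $t$-cluster to another only along edges of rank $t$. The $t$-clusters that they meet thus form a family as in (B). Every edge of rank $t$ in $\partial Y$ lies in the boundary of a member of this family.
\end{proof}

\section{Implementation as a Layered Program}\label{sec:impl}

Lemma~\ref{lem:drift} bounds the changes in the forests. To bound the computation distance, we must also ensure that few tasks read any changed cell. For example, an edge cannot look up the name of its tree, since one name could have linearly many readers. We build a round from three primitives that avoid such reads.

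Each call to a randomized primitive uses its own portion of the seed. A task that meets malformed data, which can happen only for an unlucky seed, writes a default value. The program is thus defined for every seed.

\myparagraph{Grouping}
The first primitive links equal keys and reports which keys are present. Write $[N]=\{0,\dots,N-1\}$.

\begin{lemma}\label{lem:group}
There is a layered program with $O(\lambda)$ steps, $O(N)$ tasks per step, and $\Ot(1)$ work per task that does the following. Its input is an array of $N$ cells, each empty or holding a key in $[N]$. For each key it reports whether the key occurs. For each nonempty position it reports the cyclically next and previous positions with the same key. For two fixed arrays that differ in $a$ cells, with probability $1-O(N\lambda2^{-s})$ it is correct on both and has $\Ot(a)$ disturbed tasks.
\end{lemma}

\begin{proof}
The seed contains a uniformly random function $\phi:[N]\to[N]$. For each level $0\le\ell\le\lambda$, each aligned interval $J$ of $2^\ell$ positions, and each residue $y$ modulo $2^\ell$, there is a cell $Z[J,y]$. It lists in increasing order the keys $v$ that occur in $J$ and have $\phi(v)\equiv y$, each with its first and last position in $J$. Above level zero, it is computed from one cell for each half of $J$. Lists are truncated to $s$ entries.

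The number of keys that belong in a cell is binomial with mean at most one, and so is the size of each set $\phi^{-1}(y)$. Each of these numbers exceeds $s$ with probability at most $1/s!\le2^{-s}$. Assume that none does, for either array. Then nothing is truncated, and the two executions differ in at most $2a$ cells per level.

The task for key $v$ reads the top cell $Z[[N],\phi(v)]$. A position $x$ with key $v$ finds its successor by going through the levels $\ell=0,\dots,\lambda-1$. If its interval at level $\ell$ is a left half, it reads the cell for $v$ of the corresponding right half. If $v$ occurs there, it stops and returns the first position listed. If it never stops, it returns the first position of $v$ in the top cell. Predecessors are found symmetrically.

The search reaches level $\ell$ only if $x$ is the last occurrence of $v$ in its interval at that level. So at most one successor search per key reads a given cell, and all of these keys are listed in a single cell. Consequently every cell has $O(s)$ readers, and $O(a\lambda s)$ tasks are disturbed.
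\end{proof}

\myparagraph{Sums over cycles}
The second primitive takes an array of $N$ \emph{records}. A record is either empty (\emph{dead}) or holds a predecessor, a successor, and a value in a commutative monoid (\emph{live}). The live records form disjoint doubly linked cycles.

We perform $3s$ steps, each of which writes a new array. In each step every position has a fair coin in the seed. A live position dies if its coin shows heads and its predecessor's shows tails. Its value is then added to that of its predecessor, and its neighbors are linked. Two adjacent positions never die together, and the last live position of a cycle never dies. The new record of a position depends only on the seed and on the old records of itself and its two neighbors, so each record has at most three readers.

\begin{lemma}\label{lem:cycles}
For a fixed input, with probability at least $1-N2^{-s}$ each cycle ends with one live position, which holds the sum of the cycle. For two inputs that differ in $a$ records, and for any coins, $O(as^2)$ tasks are disturbed.
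\end{lemma}

\begin{proof}
In a cycle with at least two live positions, each dies with probability $1/4$. So the expected number of live positions in excess of one per cycle is finally at most $N(3/4)^{3s}\le N2^{-s}$.

For the second claim, set aside the $a$ positions whose input records differ. The other live positions form whole cycles, which evolve identically in both executions, and at most $a$ paths common to both inputs. For such a path $J_0$ we construct subpaths $J_0\supseteq J_1\supseteq\cdots$ with two properties. After $\ell$ steps the records in $J_\ell$ agree in the two executions, and in each execution at most $2\ell$ positions of $J_0\setminus J_\ell$ are live.

Let $J_{\ell+1}$ consist of the positions strictly between the first and the last live position of $J_\ell$, and let it be empty if there are no such positions. Both current neighbors of a live position of $J_{\ell+1}$ lie in $J_\ell$, and dead positions stay dead. This gives the first property. The second holds because $J_\ell\setminus J_{\ell+1}$ has at most two live positions.

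A position whose records differ is live in at least one execution. So at most $(4\ell+1)a$ records differ after $\ell$ steps. Summing over the steps proves the claim.
\end{proof}

\myparagraph{Sparse recovery}
Assign distinct nonzero elements $\alpha_e$ of the field $\mathbb F_{2^\lambda}$ to the slots. For a set $X$ of slots, let
\[
\syn(X)=\Bigl(\sum_{e\in X}\alpha_e,\ \sum_{e\in X}\alpha_e^2,\ \dots,\ \sum_{e\in X}\alpha_e^{2s}\Bigr).
\]
This is the syndrome of a binary BCH code, and $\syn(X\sd X')=\syn(X)+\syn(X')$. We use two standard facts. Sets of size at most $s$ have distinct syndromes. Such a set can be recovered from its syndrome in time polynomial in $s$ and $\lambda$ (this is the PinSketch decoder of~\cite{dors}, whose root-finding step is deterministic in characteristic two~\cite{berlekamp}). On any other argument we stop the decoder after the same amount of time.

\myparagraph{From trees to cycles}
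An edge in slot $e$ has two \emph{darts}, at positions $2e$ and $2e+1$, one for each endpoint. That endpoint is the \emph{tail} of the dart, and $\bar x$ denotes the dart opposite to $x$. At the start of the program we group the darts by tail. This gives cyclic orders $\nxt$ and $\prv$ around each vertex. For a forest $B$, define the permutation
\[
\sigma_B(x)=\begin{cases}\nxt(\bar x)&\text{if the edge of $x$ belongs to $B$,}\\ \nxt(x)&\text{otherwise.}\end{cases}
\]
Each cycle of $\sigma_B$ consists of all darts whose tails lie in one tree of $B$. This is clear for $B=\emptyset$. Adding an edge between two trees exchanges the successors of two darts in different cycles, and so merges those cycles. The predecessor of $x$ is found from $z=\prv(x)$: it is $\bar z$ if the edge of $z$ belongs to $B$, and $z$ otherwise.

\myparagraph{One round}
The forest $B$ is stored as one bit per slot. A round of phase $i$ has four stages.
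\begin{enumerate}[leftmargin=*]
\item Each dart writes a record with its neighbors under $\sigma_B$ and a value. The value consists of a flag, which says whether the tail lies in $T_i$, and a vector of $g$ syndromes. For a dart of slot $e$, coordinate $\tau_i(e)$ is $\syn(\{e\})$ and the others are zero. A vector is stored as the sorted list of its nonzero coordinates. Unused positions write a dead record.
\item Sum the values over the cycles, combining flags by disjunction and vectors by addition.
\item Each position that is still live, has an unset flag, and has a nonzero vector decodes its first nonzero coordinate and writes the least slot recovered. Every other position writes an empty cell.
\item Group the array from stage 3. Each slot sets its new bit if its old bit was set or if it occurs as a key.
\end{enumerate}
After the last phase we run stages 1 and 2 once more on the final forest, for use in queries.

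\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Correctness.} Suppose that all phases are good and that all calls to the primitives succeed. Consider a round that starts from $B_{i,j}$, and a tree $Y$ of that forest. An edge inside $Y$ contributes two darts to the cycle of $Y$, and their syndromes cancel. So coordinate $t$ of the sum is the syndrome of the edges of rank $t$ in $\partial Y$.

If $Y$ is not active, then it has no darts, or its flag is set, or its vector is zero, and it picks nothing. If $Y$ is active, let $t$ be the least rank in $\partial Y$. All earlier coordinates are zero. By Lemma~\ref{lem:few}, coordinate $t$ is the syndrome of a nonempty set of size at most $s$. It is therefore nonzero and is decoded correctly, and stage 3 finds the $\prec_i$-least edge of $\partial Y$. The round thus produces $B_{i,j+1}$. By Lemma~\ref{lem:rounds} and induction, phase $i$ ends with $F_i$, and the output is the spanning forest $F_r$.

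\emph{Failure probability.} The input that a call receives in the correct execution just described does not depend on that call's portion of the seed. We may therefore apply Lemmas~\ref{lem:group} and~\ref{lem:cycles} to those inputs and take a union bound over the $O(\log n)$ calls. Together with Lemma~\ref{lem:good}, applied to both $I$ and $I'$, the total failure probability is
\[
O\bigl((rng+N\lambda^2)\,2^{-s}\bigr)\le N^3\,2^{-s}\le n^{-c}.
\]

\emph{Work and span.} There are $O(\log^2 n)$ steps, each with $O(N)$ tasks. The vector of a live position has no more nonzero coordinates than the number of darts summed into it. So the records of one step have total length $\Ot(N)$, and each has $O(1)$ readers. The total work is $\Ot(N)=\Ot(n+m)$. Two vectors are added by merging their lists in parallel and removing zero entries. A single task therefore takes $\Ot(g)=\Ot(k)$ work and polylogarithmic span, for every seed.

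\emph{Distance.} The initial grouping has $\Ot(b)$ disturbed tasks, so $\Ot(b)$ cells of $\nxt$ and $\prv$ differ. At the start of any round, $O(kK^2b)$ bits differ by Lemma~\ref{lem:drift}. Each slot, bit, and pointer is read by $O(1)$ tasks of stage 1, so that stage has $\Ot(k^3b)$ disturbed tasks. Lemmas~\ref{lem:cycles} and~\ref{lem:group} give the same bound, up to polylogarithmic factors, for the remaining stages. These factors do not accumulate over the rounds, since Lemma~\ref{lem:drift} bounds the input of every round directly. In total $\Ot(k^3b)$ tasks are disturbed, each with $\Ot(k)$ work. Hence
\[
\delta=\Ot(k^4b)=b\cdot2^{4\sqrt{\log n}}\log^{O(1)}n. \qedhere
\]
\end{proof}

\myparagraph{Queries}
To find the label of a vertex $v$, look up a dart with tail $v$ in the top cell of the initial grouping. If there is none, $v$ is isolated. Otherwise follow the dart through the $3s$ steps of the final summation, moving to its predecessor whenever it dies. The position reached identifies the tree of $v$. A query inspects only the pointers of each record, so it takes $O(\log n)$ time.

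\section{Applications}\label{sec:applications}

\myparagraph{Batch-dynamic connectivity}
The program needs no separate update procedure.

\begin{corollary}\label{cor:batch}
Run the program of Theorem~\ref{thm:main} under change propagation, on a sequence of batches chosen independently of the seed. Each batch of $b$ slot changes takes $b\cdot2^{O(\sqrt{\log n})}$ expected work and polylogarithmic span w.h.p. After each batch, w.h.p.\ the output is a spanning forest and all connectivity queries are answered correctly.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:psac} with $\delta=\Ot(k^4b)$, $R=\Ot(k^3b)$, and $h\le S=\log^{O(1)}n$. For a seed on which Theorem~\ref{thm:main} fails, $\delta$ and $R$ are still $\Ot(kN)$. If $c$ is large enough, such seeds contribute $O(1)$ to the expectation.
\end{proof}

\noindent The sequence may be arbitrarily long. An error on one graph has no effect on later answers, since the execution depends only on the current input and the seed.

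\myparagraph{History independence}
Two things may still depend on the history: the assignment of edges to slots, and the bookkeeping of change propagation. We make both canonical.

\begin{proof}[Proof of Theorem~\ref{thm:hi}]
Round $m$ up to a power of two. Use $m$ buckets of $\beta=\Theta(\log n)$ slots each, and assign edges to buckets by a $\beta$-wise independent hash function from the seed. A bucket stores its $\beta$ smallest edges in sorted order. Any remaining edges are kept in one sorted overflow array of capacity $m$, which the program ignores. For a fixed graph, some bucket overflows with probability at most $m\binom m\beta m^{-\beta}\le m/\beta!$. So w.h.p.\ an update leaves the overflow array empty and changes at most $\beta$ slots. The slot arrays are independent of the rest of the seed, and Theorem~\ref{thm:main} applies to them.

Give each of the $\Ot(n+m)$ cells a fixed region of $\Ot(k)$ words, padded with zeros. Give each task $O(\log n)$ nodes at fixed addresses, one for each read that it can make. A node in use records which cell was read, and an unused node is zero. The nodes that refer to a cell form a treap~\cite{treap}, whose root pointer is stored with the cell. Its keys are the node addresses, and its priorities come from a random permutation in the seed. A treap with distinct priorities is determined by its set of nodes. The entire memory is therefore determined by the edge set and the seed, whether or not the program succeeds.

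To perform an update, rewrite the bucket and put the readers of the changed slots into a priority queue, ordered by step and then by task number. Repeatedly take the first task, discard its duplicates, remove its nodes from their treaps, rerun it, and insert its new nodes. If its cell has changed, enqueue the readers of that cell. By induction on the steps, this reruns exactly the disturbed tasks and produces the execution on the new input. Finally, zero the scratch space that was used.

The sets stored in the treaps do not depend on the priorities, so each treap operation takes $O(\log n)$ time w.h.p. A disturbed task is enqueued $O(\log n)$ times and costs $\Ot(k)$ to rerun. The update therefore takes $\Ot(k^4\beta)=2^{O(\sqrt{\log n})}$ time w.h.p. Queries proceed as in Section~\ref{sec:impl} and leave the memory unchanged.
\end{proof}

\myparagraph{Other problems}
The familiar reductions to connectivity~\cite{hk,agm} preserve stability.

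\begin{corollary}\label{cor:other}
Under the assumptions of Theorem~\ref{thm:main}, there are programs with the following guarantees w.h.p.
\begin{enumerate}[leftmargin=*]
\item The number of components, and whether the graph is bipartite, are computed in $\Ot(n+m)$ work and polylogarithmic span, with computation distance $b\cdot2^{O(\sqrt{\log n})}$.
\item For edge weights in $\{1,\dots,W\}$ with $W\le n^{O(1)}$, a minimum spanning forest is computed in $\Ot(W(n+m))$ work and polylogarithmic span, with computation distance $bW\cdot2^{O(\sqrt{\log n})}$.
\end{enumerate}
\end{corollary}

\begin{proof}
The number of components is $n-|F_r|$. Summing the output bits over a fixed binary tree disturbs $O(\log n)$ tasks per changed bit. A graph is bipartite exactly when its bipartite double cover has twice as many components as the graph has. One slot change in the graph makes two in the cover.

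For the second claim, let $G_{\le w}$ consist of the edges of weight at most $w$. First compute a spanning forest $S_w$ of $G_{\le w}$ for every $w$ in parallel, with $S_0=\emptyset$. Then, with independent seeds and again in parallel, run the program on $G_{\le w}$ with the edges of $S_{w-1}$ marked. The edges that this run adds have weight $w$ and form a spanning forest of $G_{\le w}/S_{w-1}$. Their union over all $w$ is a possible output of Kruskal's algorithm, and each slot reads its bit from the run for its own weight. By Lemma~\ref{lem:drift}, the input of each run of the second kind changes in $O(kb)$ slots. The total distance is $\Ot(Wk^5b)$.
\end{proof}

\noindent For weights in $[1,U]$ and $0<\varepsilon\le1$, round each weight up to a power of $1+\varepsilon$. This leaves $W=O(1+\varepsilon^{-1}\log U)$ weight classes. Provided that $W\le n^{O(1)}$, the second claim gives a $(1+\varepsilon)$-approximate minimum spanning forest.

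\section{Conclusion}

We have shown that connectivity in general graphs has a randomized static algorithm with near-linear work, polylogarithmic span, and subpolynomial computation distance under edge changes that are independent of the seed. Change propagation alone makes it batch-dynamic, and a canonical memory layout makes it strongly history independent.

We do not know whether polylogarithmic distance is possible. Our bound balances a factor of two per phase against a cost that is exponential in the length of a phase, so a different choice of parameters will not achieve it. We also leave open whether subpolynomial distance can be achieved deterministically, or for the exact minimum spanning forest with arbitrary weights.

\end{document}
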